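# FedDeep: The Price of Depth in Federated Nested Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated bilevel problems can be solved by exchanging only vectors, at the sample complexity of single-level training. We determine what happens when the nesting continues to $k$ levels, each anticipating the optimal response of those below it. The top level is nonconvex, and every lower level is smooth and strongly convex with condition number $\kappa$. We prove upper and lower bounds for three resources.

- Each level multiplies the number of rounds by $\tilde\Theta(\sqrt\kappa)$, among zero-respecting protocols.
- With stochastic derivatives of order up to $q\le k$, the sample complexity is $\tilde\Theta(\epsilon^{-2(k-q+2)})$.
- One hypergradient costs $2^{\Theta(k)}$ bits at constant accuracy, even with two clients, scalar variables and constant $\kappa$. The lower bound holds for every protocol.

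The last construction also shows that hypergradients of well-conditioned multilevel problems are #P-hard to compute.

## 1 Introduction

In federated learning, a server optimizes an average of objectives that remain with their clients. Tarzanagh et al. (2022) extended this paradigm to nested problems. Their method, FedNest, treats bilevel, minimax and compositional objectives together. It tolerates arbitrary heterogeneity, communicates only vectors, and reaches $\|\nabla F\|\le\epsilon$ with $\tilde O(\epsilon^{-4})$ samples. (They measure the squared norm, so their exponent reads $2$.) In terms of the rate in $\epsilon$, one level of nesting is free.

Many tasks nest further. Tuning the hyperparameters of a learner that faces a strategic attacker already takes three levels. Does the same lightweight machinery extend to any depth? For a composition of $k$ maps, the chain rule gives a gradient in $2k$ rounds. For a hierarchy of $k$ optimizers, the natural algorithms put loops inside loops, and to our knowledge no lower bound shows how much of their cost is necessary.

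**Contributions.** We answer this question for rounds, samples and bits (Table 1). We assume throughout that the bilevel conditions hold at every level *with the same constant*. The lower bounds therefore do not come from smoothness constants that deteriorate with depth.

- **Rounds.** Our algorithm, FedDeep, communicates only gradients and pays a factor $O(\sqrt\kappa\log\kappa)$ per level. Its power of $\log(1/\epsilon)$ does not grow with depth. A factor $\Omega(\sqrt\kappa)$ per level is necessary for zero-respecting protocols, however many local steps they take.
- **Samples.** We find the optimal exponent for every depth $k$ and oracle order $q\le k$. Each level beyond the order of the oracle costs a factor $\epsilon^{-2}$. With the gradient and Hessian samples that FedNest uses, the single-level rate survives to depth two and no further.
- **Bits and computation.** A well-conditioned hierarchy can contract an arbitrary binary tensor network, using four levels per edge. This gives an exponential communication lower bound with no restriction on the protocol, and also #P-hardness.

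| Resource | Upper bound | Lower bound | Lower bound applies to |
|---|---|---|---|
| Rounds | $(C\sqrt\kappa\log\kappa)^{k-1}\,\kappa\epsilon^{-2}\log^\alpha\frac1\epsilon$ | $(c\sqrt\kappa)^{k-1}\,\kappa\epsilon^{-2}$ | zero-respecting protocols |
| Samples (fixed $k,\kappa$) | $\tilde O(\epsilon^{-2(k-q+2)})$ | $\Omega(\epsilon^{-2(k-q+2)})$ | all randomized algorithms |
| Bits per hypergradient (fixed $\kappa$, two clients) | $2^{O(k)}\,d\log^\alpha\frac1\epsilon$ | $2^{\Omega(k)}\,d\log\frac1\epsilon$ | all randomized protocols |

*Table 1: Complexity of $k$-level problems in dimension $d$, with unit initial gap and unit variance. The exponent $\alpha>1$ can be arbitrarily close to one. Section 3 gives the parameter ranges.*

## 2 Federated Multilevel Problems & FedDeep

**Notation.** Norms are Euclidean for vectors and operator norms for tensors. $B_\rho$ is the centered ball of radius $\rho$. The contraction $\nabla^r f(x)[v_1,\dots,v_{r-1}]$ is a vector. The positive constants $c,C$ may change between occurrences and are absolute unless stated otherwise.

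### 2.1 Preliminaries on Federated Multilevel Optimization

There are $m$ clients and $k\ge2$ levels. Level $j$ controls $x_j\in\mathbb R^{d_j}$, where $d_j\le d$, and has the objective
$$f_j(x_1,\dots,x_k)=\frac1m\sum_{i=1}^m f_{j,i}(x_1,\dots,x_k).$$
Client $i$ holds $f_{1,i},\dots,f_{k,i}$. No similarity between clients is assumed.

The levels are eliminated from the bottom. Set $\psi_{l,k}=f_l$. For $j=k,\dots,2$ and $l<j$, define
$$x_j^*(x_{<j})=\arg\min_{x_j}\psi_{j,j}(x_{<j},x_j),\qquad \psi_{l,j-1}(x_{<j})=\psi_{l,j}\big(x_{<j},x_j^*(x_{<j})\big).\tag{1}$$
We call $x_j^*$ the *response* of level $j$ and $\psi_{j,j}$ its *reduced objective*. The hyperobjective is $F=\psi_{1,1}$, and $x_1$ is *$\epsilon$-stationary* if $\|\nabla F(x_1)\|\le\epsilon$. The case $k=2$ is federated bilevel optimization.

**Example 1 (Poisoning-aware tuning; Sato et al., 2021).** A designer chooses hyperparameters $x_1$. An attacker then perturbs the training data by $x_2$, anticipating the model $x_3$ that training will produce.

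**Assumptions.** Let $\Omega=\mathbb R^{d_1}\times B_4\times\dots\times B_4$. A function of $x_{\le j}$ is considered on the first $j$ factors.

**Assumption A (Uniformly conditioned levels).** For some $\kappa\ge2$:

- **(A1)** For $j\ge2$, $\psi_{j,j}$ is $1$-strongly convex in $x_j$. On $\Omega$, its Hessian is $\kappa$-Lipschitz and $\|x_j^*\|\le1$.
- **(A2)** On $\Omega$, $\nabla\psi_{l,j}$ is $\kappa$-Lipschitz for $l\le j$, and $\|\nabla_{x_j}\psi_{l,j}\|\le\kappa$ for $l<j$.
- **(A3)** Each $\nabla f_{j,i}$ is $\kappa$-Lipschitz on $\Omega$ and has norm at most $\kappa$ at $0$. Also, $F(0)-\inf F\le\Delta$.

Apart from the bound on the responses, (A1) and (A2) are the usual bilevel conditions, imposed on each outer–inner pair $(\psi_{l,j},\psi_{j,j})$. The next assumption is used only for sample complexity.

**Assumption B (Stochastic oracle of order $q$).**

- **(B1)** $f_j\in C^{j+1}$, and its derivatives of orders $2,\dots,j+1$ are bounded by $L$ on $\Omega$.
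- **(B2)** At a chosen point, client $i$ can draw a fresh sample. It gives unbiased estimates of $\nabla^rf_{j,i}$ for $1\le r\le\min\{q,j\}$, each with mean squared error at most $\sigma^2$.

FedNest works with $k=q=2$.

### 2.2 Key Challenge: Every Level Takes a Derivative

Let $p(x_1,\dots,x_k)$ be affine in each of the scalars $x_2,\dots,x_k$, and consider
$$f_k=\tfrac12x_k^2-p(x),\qquad f_j=\tfrac12x_j^2-x_{j+1}\quad(2\le j<k).\tag{2}$$
The bottom level responds with $x_k^*=\partial_kp$. The next level anticipates this and responds with $\partial_{k-1}\partial_kp$. By induction,
$$x_2^*=\partial_2\cdots\partial_k\,p.$$

Every reduced objective has second derivative exactly one in its own variable, yet the hierarchy extracts a derivative of order $k-1$. Such a derivative is hard to estimate from noisy gradients. If $p$ is a product of two clients' functions, it also couples exponentially many of their coefficients. These two effects drive our bounds on samples and bits.

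### 2.3 Proposed Algorithm: FedDeep

The routine $\mathrm{Grad}_j$ returns $\nabla\psi_{l,j}$ at *precision* $b\ge1$, meaning with error at most $\kappa^{-b}$. The bottom routine $\mathrm{Grad}_k$ is one round of gradient averaging. Algorithm 1 builds each routine from the one below it.

Running a linearly convergent loop at full precision would multiply the cost by $b$ at every level. We avoid this by making only a constant number of calls near the highest precision.

> **Algorithm 1: $\mathrm{Grad}_{j-1}$ for $\psi_{l,j-1}$ at $x$, precision $b$.**
> Write $y=x_j$, $g=\psi_{j,j}$, $\psi=\psi_{l,j}$, $H=\nabla_y^2g(x,y)$ and $b_t=2^t+2$. All gradients come from $\mathrm{Grad}_j$.
>
> **Prod$(y,v,b')$.** For a unit vector $v$ and $h=\kappa^{-b'-1}$, return $(\nabla g(x,y+hv)-\nabla g(x,y))/h$, using precision $2b'+3$. Rescale for other $v$. The two blocks estimate $\nabla^2_{xy}g\,v$ and $Hv$.
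>
> **Solve$_0(y,r)$.** By accelerated descent with Prod, find $v$ with $\|r-Hv\|\le\kappa^{-3}\|r\|$.
>
> **Solve$_{t+1}(y,r)$.** Let $v=\mathrm{Solve}_t(y,r)$ and $r'=r-\mathrm{Prod}(y,v,2b_t)_y$. Return $v+\mathrm{Solve}_t(y,r')$.
>
> 1. Let $\tau$ be the least index with $b_\tau\ge b+7$.
> 2. By accelerated descent, find $y_0$ within $\kappa^{-3}$ of $x_j^*(x)$.
> 3. For $t<\tau$, compute $r_t\approx\nabla_yg(x,y_t)$ at precision $2b_t$, and set $y_{t+1}=y_t-\mathrm{Solve}_{t+2}(y_t,r_t)$.
> 4. Compute $(p_x,p_y)\approx\nabla\psi(x,y_\tau)$ at precision $b_\tau$.
> 5. Return $p_x-\mathrm{Prod}\big(y_\tau,\mathrm{Solve}_\tau(y_\tau,p_y),b_\tau\big)_x$.

The outer loop starts at $x_1=0$ and computes an estimate $\hat g$ within $\epsilon/4$ of $\nabla F(x_1)$. It stops if $\|\hat g\|\le3\epsilon/4$. Otherwise it sets $x_1\leftarrow x_1-\hat g/\kappa$ and repeats.

Nested difference quotients amplify noise too much for stochastic problems. There we use a variant that takes differences only of the clients' own derivatives (Appendix B).

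## 3 Complexity Analysis

All proofs are in the appendix.

### 3.1 Communication Rounds

**Theorem 3.1 (Upper bound).** Suppose Assumption A holds. Let $\alpha\in(1,2]$ and $\epsilon\le1/2$. FedDeep computes $\nabla F(x_1)$ to accuracy $\epsilon$ in at most
$$\mathcal R=(C_\alpha\sqrt\kappa\log\kappa)^{k-1}\log^\alpha(1/\epsilon)$$
rounds. It finds an $\epsilon$-stationary point in $O\big((1+\kappa\Delta\epsilon^{-2})\mathcal R\big)$ rounds. If $\|x_1\|\le1$, one hypergradient takes at most $d\,(C_\alpha\sqrt\kappa\log\kappa)^{k}\log^\alpha(1/\epsilon)$ bits per client.

For the converse we use a model in the style of Arjevani and Shamir (2015). Each client has a set of known coordinates, initially empty. It may evaluate its gradients, arbitrarily often, at points supported on this set, and it adds their supports to the set. A round replaces all sets by their union. A protocol is *zero-respecting* if its output is supported on the known coordinates. This model includes local steps, Hessian-vector products, FedNest and FedDeep.

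**Theorem 3.2 (Lower bound).** Let $k\ge2$, $\kappa\ge C$ and $\epsilon\le c$. There is a two-client problem satisfying Assumption A with $\Delta=1$ on which every zero-respecting protocol needs at least
$$(c\sqrt\kappa)^{k-1}\,\kappa\,\epsilon^{-2}$$
rounds to find an $\epsilon$-stationary point.

### 3.2 Samples

**Theorem 3.3 (Optimal exponent).** Fix $k\ge2$ and $1\le q\le k$, and consider problems satisfying Assumptions A and B.

**(a)** Stochastic FedDeep finds an $\epsilon$-stationary point with probability at least $2/3$. It uses $\tilde O(1+\Delta\epsilon^{-2})$ rounds of vector communication and
$$\tilde O\Big(\big(1+\Delta\epsilon^{-2}\big)\big(m+\sigma^2\epsilon^{-2(k-q+1)}\big)\Big)$$
samples in total. The hidden constants and powers of logarithms depend only on $k,\kappa,L$.

**(b)** Let $\kappa,L\ge C_k$ and $\epsilon\le c_k\min\{1,\sqrt\Delta\}$. Every randomized algorithm that succeeds with probability $2/3$ on all such problems needs at least
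$$c_k\,\Delta\epsilon^{-2}\big(1+\sigma^2\epsilon^{-2(k-q+1)}\big)$$
samples. This holds even if the clients are identical and communication is free.

For three levels, the complexity is $\epsilon^{-8}$ with gradients, $\epsilon^{-6}$ with Hessians, and $\epsilon^{-4}$ with third derivatives. For $k=2$ the theorem recovers the known exponents $6$ and $4$.

### 3.3 Bits and Computation

We now allow arbitrary protocols. Clients know their functions completely, have unlimited computing power, and share randomness. The server produces the output.

**Theorem 3.4 (Exponential communication).** There is an absolute constant $\kappa_0$ such that the following holds for all $k\ge5$, $d\ge1$ and $\epsilon\le c\,d^{-8}$. Consider two-client problems satisfying Assumption A with $\kappa=\kappa_0$ and $\Delta=1$. Any protocol that, with probability $9/10$, estimates $\nabla F(0)$ within $\epsilon$ must communicate at least
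$$c\,2^{k/24}\,d\log(1/\epsilon)$$
bits in the worst case. The same bound holds for finding an $\epsilon$-stationary point. In the hard problems, $\nabla^2_{x_j}\psi_{j,j}=I$ for every $j\ge2$.

For $d=1$ and constant $\epsilon$, the problem has only $k$ real variables. Theorems 3.1 and 3.4 show that its communication complexity is nevertheless $2^{\Theta(k)}$. The difficulty also persists when the objectives have short formulas.

**Corollary 3.5 (Computation).** Computing $\nabla F(0)$ within $2^{-3k}$ is #P-hard for problems with scalar variables that satisfy Assumption A with $\kappa=\kappa_0$. This holds when $f_1$ is a fixed function and every other $f_j$ is a polynomial of degree at most five with at most four terms.

## 4 Related Work

**Federated and bilevel optimization.** Xiao and Ji (2023) and Yang, Xiao and Ji (2023) reduced the communication of FedNest at depth two. The $\epsilon^{-4}$ lower bound for one level is due to Arjevani et al. (2023). For two levels and gradient samples, Kwon et al. (2024) gave an $\epsilon^{-6}$ upper bound. Gu et al. (2026), Pan and Yang (2026) and Zhang et al. (2026) proved matching lower bounds. These are the closest results to Theorem 3.3. They also track the dependence on $\kappa$, which that theorem does not.

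Chen, Ji and Zhang (2026) study the condition number at depth two, allowing the smoothness of $F$ to grow. Theorem 3.2 uses the nested-chain idea of their work and of Li et al. (2021).

**Multilevel optimization.** Sato et al. (2021), Jiao et al. (2024) and Giovannelli et al. (2025) give algorithms for three or more levels. Yang, Zhang and Wang (2023) treat federated chains in which each level takes the previous solution as input. Their lower levels do not anticipate one another, so the mechanism (2) does not arise. Jeroslow (1985) showed that multilevel linear programs climb the polynomial hierarchy. His hardness relies on constraints and nonsmooth responses, whereas our instances are smooth and unconstrained.

**Borrowed techniques.** Precision doubling (Brent, 1976) and recursive iterative refinement (Kiełbasiński, 1981) are classical. Zero-chains, soft projection, smooth gating and Bernoulli hiding come from Carmon et al. (2020) and Arjevani et al. (2023). The discrepancy argument follows Chor and Goldreich (1988). Valiant (1982) observed that mixed partial derivatives can encode hard counting problems.

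## 5 Conclusions

Each additional level of anticipation multiplies the rounds by about $\sqrt\kappa$. Once the depth exceeds the order of the oracle, it also multiplies the samples by $\epsilon^{-2}$. No protocol has communication polynomial in the depth.

Three gaps remain. Our round bounds differ by $O(\log\kappa)$ per level. The round lower bound is proved only for zero-respecting protocols. We also do not identify the exact base of the exponential in Theorem 3.4.

# Appendix

Appendices A and B prove the upper bounds. Appendix C proves the lower bounds on samples and rounds. Appendix D treats bits and computation.

## A Proof of Theorem 3.1

We use the following consequence of Schmidt et al. (2011, Proposition 4). Let a function be $1$-strongly convex and $\kappa$-smooth on $B_4$, with its minimizer in $B_1$. Accelerated gradient descent projected onto $B_1$ and started at zero queries only points of $B_3$. With gradient errors at most $\delta$, it comes within $C\sqrt\kappa\,\delta$ of the minimizer after $O(\sqrt\kappa\log(\kappa/\delta))$ queries.

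Charge a *cost* of $b^\alpha$ for a call to $\mathrm{Grad}_k$ at precision $b$. The total cost bounds the number of rounds. Put $\Lambda=\sqrt\kappa\log\kappa$.

**Lemma A.1.** Suppose $\mathrm{Grad}_j$ is correct on $\Omega$ and costs at most $Db^\alpha$ for all $b\ge1$. Then $\mathrm{Grad}_{j-1}$ is correct on $\Omega$ and costs at most $C_\alpha\Lambda Db^\alpha$.

*Proof.* **Products.** For a unit vector, the error of Prod is at most
$$\kappa h/2+2\kappa^{-2b'-3}/h\le\kappa^{-b'}.$$
Its cost is at most $CD(b')^\alpha$.

**Linear systems.** We claim that $\mathrm{Solve}_t$ has relative residual at most $e_t:=\kappa^{-b_t}$. Note that $e_{t+1}=\kappa^2e_t^2$. Normalize $\|r\|=1$.

For $t=0$, apply accelerated descent to $\frac12\langle v,Hv\rangle-\langle r,v\rangle$, whose minimizer lies in $B_1$. This takes $O(\Lambda)$ products at constant precision.

In the recursive step, $\|v\|\le\|Hv\|\le2$. Hence $r'$ is within $2e_t^2$ of $r-Hv$, and the final residual is at most
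$$2e_t^2+e_t(e_t+2e_t^2)\le4e_t^2\le e_{t+1}.$$
The costs satisfy $S_0\le C\Lambda D$ and $S_{t+1}\le2S_t+CD2^{\alpha t}$. Since $\alpha>1$, we get $S_t\le C_\alpha\Lambda D2^{\alpha t}$.

**The response.** Step 2 costs $O(\Lambda D)$. Suppose $\|y_t-x_j^*\|\le e_t$. An exact Newton step would have error at most $\kappa e_t^2/2$. The gradient error adds at most $e_t^2$. Since $\|r_t\|\le2\kappa e_t$, the linear solve adds at most $2\kappa e_te_{t+2}\le e_t^2$. Therefore
$$\|y_{t+1}-x_j^*\|\le(\kappa/2+2)e_t^2\le e_{t+1}.$$
In particular, all queries have $y\in B_3$.

**The output.** By implicit differentiation, $\nabla\psi_{l,j-1}(x)$ is the value at $y=x_j^*(x)$ of
$$\nabla_x\psi-\nabla^2_{xy}g\,H^{-1}\nabla_y\psi.$$
By (A1) and (A2), this expression is $4\kappa^3$-Lipschitz in $y$.

In Step 5, $\|p_y\|\le2\kappa$. The computed solution thus has norm at most $4\kappa$ and lies within $3\kappa e_\tau$ of $H^{-1}\nabla_y\psi$. The total error is at most
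$$(4\kappa^3+1+3\kappa^2+4\kappa)e_\tau\le\kappa^7e_\tau\le\kappa^{-b}.$$
The costs in Step 3 form a geometric series, and $2^\tau=O(b)$. This gives the cost bound. ∎

Applying the lemma $k-1$ times gives $\mathcal R$.

In the outer loop, a nonterminal step has $\|\hat g-\nabla F\|\le\|\hat g\|/3$. It decreases $F$ by at least $\|\hat g\|^2/(6\kappa)\ge3\epsilon^2/(32\kappa)$. Hence there are $O(1+\kappa\Delta\epsilon^{-2})$ steps.

Finally, let $\|x_1\|\le1$. By (A3), all queries and client gradients have norm $O(\kappa\sqrt k)$. Round each of them to a $\kappa^{-b-2}$-net of the corresponding ball. A call to $\mathrm{Grad}_k$ then has error at most $\kappa^{-b}$ and uses $O(kdb\log(k\kappa))$ bits per client. Since $b\le b^\alpha$, summing over all calls proves the bound on bits. ∎

## B Proof of Theorem 3.3(a)

Constants in this section depend on $k,\kappa,L$, and $\delta$ is sufficiently small.

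A *$\delta$-oracle of order $l$* for a function $\psi$ returns $\nabla^r\psi(x)[v_1,\dots,v_{r-1}]$ within $\delta$. It must do so for all $1\le r\le l$, all unit directions, and all $x$ whose lower blocks lie in $B_1$.

**Lemma B.1 (Stable elimination).** Given $\delta$-oracles of order $l$ for $\psi_{l,j}$, for all $l\le j$, one can implement $C\delta$-oracles of order $l$ for $\psi_{l,j-1}$, for all $l<j$. Each answer takes $O(\log(1/\delta))$ calls.

*Proof.* First, the derivatives of $\psi_{l,j}$ of orders $2,\dots,l+1$ are bounded on $\Omega$. For $j=k$ this is (B1). If it holds for $j$, implicit differentiation bounds the derivatives of $x_j^*$ of orders $1,\dots,j$. The chain rule and the gradient bound in (A2) then give the claim for $j-1$.

Use the notation of Algorithm 1, and set
$$\mathcal L(x,y,\lambda)=\psi+\langle\lambda,\nabla_yg\rangle,\qquad z(x)=\big(x,\;x_j^*(x),\;-H^{-1}\nabla_y\psi\big),$$
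where the last block is evaluated at the response. Then
$$\nabla\mathcal L(z(x))=(\nabla\psi_{l,j-1}(x),0,0).$$

For nonempty $S\subseteq\{1,\dots,r-1\}$, let $z_S$ be the mixed derivative of $z$ along $(v_a)_{a\in S}$. Differentiating the last identity gives
$$\sum_{\pi}\nabla^{|\pi|+1}\mathcal L(z)\,[z_B:B\in\pi]=\big(\nabla^{|S|+1}\psi_{l,j-1}(x)[v_a:a\in S],\;0,\;0\big),\tag{3}$$
where $\pi$ ranges over the partitions of $S$.

The $x$-block of $z_S$ is $v_a$ if $S=\{a\}$, and zero otherwise. The last two blocks of (3) therefore determine the rest of $z_S$ from the $z_B$ with $B\subsetneq S$. They form a linear system with matrix
$$\begin{pmatrix}\nabla_y^2\mathcal L&H\\H&0\end{pmatrix},$$
which is solved by two applications of $H^{-1}$. The first block of (3) then gives the desired answer.

Only derivatives of $\mathcal L$ of order at most $l$ occur. They are assembled from derivatives of $\psi$ of order at most $l$ and of $g$ of order at most $l+1\le j$. These are all available, and they are Lipschitz in the base point.

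It remains to control the errors. Projected gradient descent on $g(x,\cdot)$ with step $1/\kappa$ is a contraction. It finds $x_j^*$ within $O(\delta)$ using $O(\log(1/\delta))$ calls. Likewise, the iteration $v\leftarrow v-(Hv-u)/\kappa$, with product errors $O(\delta)\|v\|$, finds $H^{-1}u$ within $O(\delta)\|u\|$.

The whole computation consists of a bounded number of such solves and tensor contractions. The exact vectors $\lambda$ and $z_S$ are bounded. Each operation therefore turns input errors $O(\delta)$ into output errors $O(\delta)$. ∎

We next implement the oracles for $\psi_{l,k}=f_l$. A derivative of order $r\le q$ is estimated directly. For $q<r\le l$, take $r-q$ forward differences, with step $\delta$, of the contracted derivative of order $q$. By (B1), the bias is $O(\delta)$. It suffices to estimate each vector in the difference to accuracy $O(\delta')$, where $\delta'=\delta^{k-q+1}$.

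Let every client average $\max\{1,\lceil4\sigma^2/(m\delta'^2)\rceil\}$ samples. By Chebyshev's inequality, the server's average is within $\delta'$ with probability at least $3/4$. Repeat this $O(\log(1/\nu))$ times, and select an estimate that has a majority of the estimates within $2\delta'$ of it. Its error is at most $3\delta'$ with probability $1-\nu$ (Nemirovski and Yudin, 1983).

Take $\delta=c\epsilon$ and apply Lemma B.1 $k-1$ times. One hypergradient of accuracy $\epsilon/4$ needs $O(\log^{k-1}(1/\delta))$ such estimates. The outer loop of Appendix A and a union bound finish the proof. ∎

## C Lower Bounds for Samples and Rounds

### C.1 A Chain with a Bounded Informative Part

Fix $C^\infty$ functions on $\mathbb R$, with bounded derivatives of every positive order, as follows.

- $s$ is bounded, $0\le s'\le1$, and $s(t)=t$ on $[-2,2]$.
- $\chi$ is nondecreasing, equals $0$ on $(-\infty,2]$, and equals $1$ on $[3,\infty)$.
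- $\Gamma(t)=1-\chi(t+2)$.
- $\Psi$ vanishes on $[-1,1]$ and is constant on $[4,\infty)$. It satisfies $0\le\Psi'\le1$, with $\Psi'=1$ on $(-\infty,-2]\cup[2,3]$.

For $w,y\in\mathbb R^T$, put $\chi_0=1$, $\chi_t=\chi(y_t)$ and $S_t=\sum_{l=t}^T\chi_l$. Define
$$G_0(w)=-M\sum_{t=1}^T\Psi(w_t),\qquad G_1(w,y)=-\sum_{t=1}^T\chi_{t-1}\,s(w_t)\,\Gamma(S_t).$$
The constant $M$ is chosen below. The function $G_0$ has a large range but never reveals a new coordinate. The function $G_1$ reveals one coordinate at a time, and it is bounded independently of $T$.

**Lemma C.1.** $\|\nabla^rG_1\|\le C_r$ for every $r\ge0$.

*Proof.* It suffices to bound repeated derivatives along a unit direction. Let $v$ be the $y$-block of this direction, and put $v_0=0$.

Terms with $S_t\ge1$ vanish to all orders. The remaining indices form a final segment $I$, and $\sum_{t\in I}\chi_{t-1}\le2$. Since $\chi\ge0$ and $\chi''$ is bounded, we have $(\chi')^2\le C\chi$.

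For $t\in I$, Cauchy–Schwarz bounds the first derivative of $S_t$ by $C\sqrt{S_t}\le C$. Its higher derivatives are at most $C_r\sum_lv_l^2\le C_r$. Hence all derivatives of $\Gamma(S_t)$ are bounded.

Every derivative of $\chi_{t-1}s(w_t)$ is at most $C_r(\chi_{t-1}+v_{t-1}^2)$ in magnitude. These quantities have a bounded sum over $I$. The Leibniz rule completes the proof. ∎

Choose an absolute constant $M\ge1+\sup_w\|\nabla_w[G_1(w,w)]\|$, and let $G(w)=G_0(w)+G_1(w,w)$. For a matrix $U$ with orthonormal columns $u_1,\dots,u_T$, define
$$\rho_R(x)=\frac{x}{\sqrt{1+\|x\|^2/R^2}},\qquad \hat G(x)=G\big(U^\top\rho_R(x)\big)+\frac{\|x\|^2}{80}.$$
Direct differentiation gives $\|\nabla^r\rho_R\|\le C_rR^{1-r}$.

**Lemma C.2.** Let $R\ge160M\sqrt T$. Then $\hat G$ is $C$-smooth and $\hat G(0)-\inf\hat G\le CT$. Moreover, $\|\nabla\hat G(x)\|\ge1/2$ whenever $\langle u_T,\rho_R(x)\rangle<2$.

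*Proof.* We have $\|\nabla G\|\le2M\sqrt T\le R/80$, $\|\nabla^2G\|\le C$, $G(0)=0$ and $G\ge-CT$. These give the first two claims.

Let $w=U^\top\rho_R(x)$, with $w_T<2$. We first find an index $t$ with $w_t\le3$ and $\partial_tG(w)\le-1$. If some $w_t$ lies in $[2,3]$, that index works by the choice of $M$. Otherwise all the $\chi_l$ are locally constant. Let $t-1$ be the last index with $\chi_{t-1}=1$. Then $t\le T$, $w_t<2$, and locally $G_1(w,w)=-s(w_t)$. Thus
$$\partial_tG=-s'(w_t)-M\Psi'(w_t)\le-1.$$

Put $a=\sqrt{1+\|x\|^2/R^2}$. The Jacobian of $\rho_R$ is $(I-\rho_R\rho_R^\top/R^2)/a$, which has norm at most one. If $\|x\|\ge R$, then $\|\nabla\hat G\|\ge R/40-R/80\ge1$. Otherwise $a\le\sqrt2$, and
$$\langle u_t,\nabla\hat G\rangle=\frac{\partial_tG}{a}+w_t\Big(\frac a{40}-\frac{\langle\rho_R(x),U\nabla G\rangle}{aR^2}\Big).$$
The bracket lies in $[0,1/20]$. The right side is therefore at most $-1/\sqrt2+3/20<-1/2$. ∎

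### C.2 Proof of Theorem 3.3(b)

**The instance.** We pass $G_1$ through a truncated version of (2). Set $h=4\epsilon$, $T=\lfloor c\Delta/\epsilon^2\rfloor$, $R=160M\sqrt T$ and $w=U^\top\rho_R(x_1/h)$. The lower variables are scalars. For $1\le j\le k$, let
$$\Phi_j(x_{\le j})=h^2G_1(w,w)\prod_{l=2}^jh\,s(x_l/h).$$
Lemma C.1 gives
$$\|\nabla^r\Phi_j\|\le C_k\,h^{j+1-r}\qquad(0\le r\le k+1).\tag{4}$$
Every client has the objectives
$$f_1=h^2G_0(w)+\frac{\|x_1\|^2}{80}+x_2,\qquad f_j=x_j^2-2x_{j+1}\ \ (1<j<k),\qquad f_k=x_k^2-2\Phi_k.$$

We claim that $\psi_{j,j}=x_j^2-2\Phi_j$ and $x_j^*=\Phi_{j-1}$ for $j\ge2$. The first identity holds for $j=k$. Given it for $j$, write $\Phi_j=\Phi_{j-1}\,h\,s(x_j/h)$. For small $h$, (4) shows that $\psi_{j,j}$ is $1$-strongly convex in $x_j$ and that $|\Phi_{j-1}|\le2h\le1$. Since $s'=1$ on $[-2,2]$, the minimizer is $\Phi_{j-1}$. Substituting it gives the first identity at the next level, and finally
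$$F(x_1)=h^2\hat G(x_1/h).$$
Also, $\psi_{l,j}=f_l$ for $l<j$. Assumption A and (B1) now follow from (4) and Lemma C.2.

**The oracle.** A sample replaces $\Phi_k$ by $(\xi/\beta)\Phi_k$, where $\xi\sim\mathrm{Bernoulli}(\beta)$. All other terms are exact. By (4), (B2) holds with
$$\beta=\min\{1,\;C_k\,h^{2(k+1-q)}/\sigma^2\}.$$

**Hiding the chain.** Draw $U$ uniformly at random, and let the algorithm use $N\le T/(4\beta)$ samples. Treat its output as query $N+1$. Put $t_n=\xi_1+\dots+\xi_n$.

Consider a masked run, in which answer $n$ is computed with $u_l$ replaced by zero for all $l>t_n$. In this run, query $n$ is determined by the $\xi$'s, the algorithm's randomness, and the columns $u_l$ with $l\le t_{n-1}$. Given these, each later column is uniform on the unit sphere of a subspace of dimension at least $d_1-T$. At query $n$, therefore,
$$\Pr(|w_l|\ge1)\le2e^{-(d_1-T)/(2R^2)}\qquad(l>t_{n-1}).$$
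Take $d_1=\lceil CT\log(2T/\beta)\rceil$. With probability at least $3/4$, none of these events occurs.

In that case the masked and true runs coincide, by induction on $n$. Indeed, near query $n$, $G_0$ does not depend on $w_l$ for $l>t_{n-1}$. Similarly, $G_1$ does not depend on $w_l$ for $l>t_{n-1}+1$, and $G_1$ appears only when $\xi_n=1$.

By Markov's inequality, $t_N<T$ with probability at least $3/4$. So with probability at least $1/2$ the output has $|w_T|<1$. Lemma C.2 then gives $\|\nabla F\|\ge h/2>\epsilon$. Some fixed $U$ also has failure probability at least $1/2$. Hence more than $T/(4\beta)$ samples are necessary. ∎

### C.3 Proof of Theorem 3.2

**Multiplying condition numbers.** Let $K=\kappa/C\ge4$ and $0\preceq W\preceq I$. Put $\iota_j=x_{j-1}/4$ for $j\ge3$, and let $\iota_2$ be a function of $x_1$ with norm at most one. Define
$$f_j=\tfrac12\|x_j\|^2-\langle x_j,\iota_j\rangle+\frac K2\begin{cases}\langle x_j,\,x_j-4x_{j+1}\rangle,&2\le j<k,\\ \langle x_k,Wx_k\rangle,&j=k.\end{cases}$$

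Set $W_k=W$ and $W_{j-1}=I-(I+KW_j)^{-1}$. Backward induction shows that $0\preceq W_j\preceq I$, that the reduced Hessian in $x_j$ is $I+KW_j$, and that
$$x_j^*=(I+KW_j)^{-1}\iota_j.$$
On nonzero eigenvalues, the recursion reads $1/W_{j-1}=1+1/(KW_j)$. With $\varsigma=\sum_{l=0}^{k-2}K^{-l}\in[1,2]$ and $A=\varsigma K^{k-1}$, it gives
$$x_2^*=(I-W_1)\iota_2=\Big[\big(1-\tfrac1\varsigma\big)I+\tfrac1\varsigma(I+AW)^{-1}\Big]\iota_2.$$

**A slow link.** Define $\lambda\in(1/3,1)$ by $(1-\lambda)^2=4\lambda/A$, and let $\ell=\lceil1/(1-\lambda)\rceil\ge\sqrt A/2$. Let $S$ be the shift on a cycle of length $4\ell$, and take $W=(2I-S-S^{-1})/4$. Direct multiplication shows that
$$(I+AW)^{-1}=\frac{1-\lambda}{1+\lambda}\sum_{t\in\mathbb Z}\lambda^{|t|}S^t.$$
Let $e$ and $e'$ be the unit-norm indicators of positions $1,\dots,\ell$ and $2\ell+1,\dots,3\ell$. Then
$$\gamma:=\langle e',(I-W_1)e\rangle\ge\frac\ell2\cdot\frac{1-\lambda}{1+\lambda}\,\lambda^{3\ell}\ge c.$$

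**The instance.** Let $h=4\epsilon/K$, $T=\lfloor cK/\epsilon^2\rfloor$ and $R=1/h$. For small $c$ we have $R\ge160M\sqrt T$. Take $x_1\in\mathbb R^T$. Each lower variable consists of $T$ cycles $x_j^{(1)},\dots,x_j^{(T)}$, with $W$ acting on each. Set
$$w=\rho_R(x_1/h),\qquad\iota_2=hw\otimes e,\qquad y_t=\frac{\langle e',x_2^{(t)}\rangle}{\gamma h},$$
$$f_1=Kh^2\big(G_0(w)+G_1(w,y)\big)+\frac{K\|x_1\|^2}{80}.$$

At the response we have $y=w$, so $F=Kh^2\hat G(x_1/h)$ with $U=I$. Its initial gap is at most $CKh^2T\le1$.

The map $hw=\rho_1(x_1)$ has norm at most one and bounded derivatives. Again $\psi_{l,j}=f_l$ for $l<j$. Thus all smoothness and gradient bounds in Assumption A are $O(K)$, and the responses lie in $B_1$ on $\Omega$.

The quadratic form of $W$ is a sum over cycle edges. Give twice the odd-edge terms to client 1 and twice the even-edge terms to client 2. Both clients hold all other terms.

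**Progress.** Consider a coordinate set consisting of:

- the first $t$ coordinates of $x_1$;
- cycles $1,\dots,t-1$ at every lower level;
- a set of positions in cycle $t$, the same at every lower level, that contains $\operatorname{supp}e$ and misses $\operatorname{supp}e'$.

At a point supported on this set, $y_l=0$ for $l\ge t$ and $w_l=0$ for $l>t$. Since $\chi$ and $\Psi$ vanish near zero, the gradients of all shared terms are supported on the same set.

For $0\le r\le\ell$, let $Z(t,r)$ be the set of this form whose positions in cycle $t$ are those within distance $r$ of $\operatorname{supp}e$. Each client's edges form a matching. So for $r<\ell$, a client that starts inside $Z(t,r)$ stays inside $Z(t,r+1)$ until the next round. Also, $Z(t,\ell)\subseteq Z(t+1,0)$.

It therefore takes at least $(T-1)\ell$ rounds to reach the last coordinate of $x_1$. Until then, Lemma C.2 gives $\|\nabla F\|\ge Kh/2>\epsilon$. Finally, $(T-1)\ell\ge cK^{(k+1)/2}\epsilon^{-2}$. ∎

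## D Lower Bounds for Bits and Computation

In this section, levels are listed from the bottom up.

### D.1 Supporting Lemmas

For $e=1,\dots,n$, introduce two pairs of scalars, $(u_e^0,u_e^1)$ and $(v_e^0,v_e^1)$. Let $p$ be a polynomial that is homogeneous linear in each of the $2n$ pairs. Its *contraction* is the number
$$\operatorname{val}(p)=\prod_{e=1}^n\big(\partial_{u_e^0}\partial_{v_e^0}+\partial_{u_e^1}\partial_{v_e^1}\big)\,p.$$
The *weight* of a polynomial is the sum of the norms of its coefficients.

**Lemma D.1 (Contraction).** Suppose that, after the lowest levels are eliminated, a sum $r$ of their variables equals $p(u,v)$. The $4n$ scalars can be made into further levels so that, after their elimination, $u_1^0+u_1^1=\operatorname{val}(p)$. Each new reduced objective has second derivative one in its own variable. Each new response is multilinear, with weight at most that of $p$.

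*Proof.* Drop the subscript $n$ and write $p=\sum_{a,b\in\{0,1\}}u^av^bp_{ab}$. Add four levels in the following order.

| Variable | Objective | Response |
|---|---|---|
| $v^0$ | $\frac12(v^0)^2-r$ | $u^0p_{00}+u^1p_{10}$ |
| $v^1$ | $\frac12(v^1)^2-r$ | $u^0p_{01}+u^1p_{11}$ |
| $u^0$ | $\frac12(u^0)^2-v^0$ | $p_{00}$ |
| $u^1$ | $\frac12(u^1)^2-v^1$ | $p_{11}$ |

The second response is as stated because the first does not depend on $v^1$. The fourth is as stated because the third does not depend on $u^1$.

Now $u^0+u^1=p_{00}+p_{11}$, which is homogeneous linear in each remaining pair. Repeat with this sum in place of $r$. ∎

**Lemma D.2 (Conditioning).** Suppose all responses lie in $B_1$ on $\Omega$. Suppose also that the derivatives of $x_j^*$ of orders one to three are bounded there by $\eta_j$, where $\sum_j\eta_j\le2$. Then each map that completes $x_{\le j}$ by all lower responses has derivatives of orders one to three bounded by an absolute constant.

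*Proof.* The completion is a composition of maps $x\mapsto(x,x_l^*(x))$, each of which preserves $\Omega$. Let $a_1,a_2,a_3$ bound the three derivatives of a partial composition. Adding a map with bound $\eta$ changes them to at most
$$(1+\eta)a_1,\qquad(1+\eta)a_2+\eta a_1^2,\qquad(1+\eta)a_3+3\eta a_1a_2+\eta a_1^3.$$
They start at $(1,0,0)$. Since $\sum\eta\le2$ and $\prod(1+\eta)\le e^2$, all three remain bounded. ∎

We also use a simple estimate. On a cube with side $[-4,4]$, a multilinear monomial of degree at most $2n$ and its first three derivatives are bounded by $(2n)^316^n\le2^{7n}$, for $n\ge1$. Hence, for a multilinear response of that degree,
$$\text{weight}\le2^{-9n}\quad\Longrightarrow\quad\text{its value and first three derivatives are at most }4^{-n}.\tag{5}$$

### D.2 Proof of Theorem 3.4

**Parameters.** Let $n=\lfloor(k-5)/24\rfloor$ and $N=d2^n$. Let $\bar d\in[d,2d)$ be a power of two, and let $P$ be the largest power of two not exceeding $\epsilon^{-1/8}$. For $\epsilon\le cd^{-8}$, we have $P\ge2^8$ and $P^2\bar d^4\epsilon\le1/8$. Put $\theta=2^{-10n}/(P\bar d)$.

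The clients receive independent uniform vectors $a,b\in\{0,\dots,P-1\}^N$. Split each into $d$-dimensional blocks indexed by $\iota\in\{0,1\}^n$, and define
$$A(u)=\theta\sum_\iota a_\iota\prod_eu_e^{\iota_e},\qquad B(v)=\theta\sum_\iota b_\iota\prod_ev_e^{\iota_e}.$$
Then $\operatorname{val}(\langle A,B\rangle)=\theta^2\langle a,b\rangle$.

**The hierarchy.**

1. The bottom level has objective $\frac12\|y_A\|^2-\langle y_A,A(u)\rangle$. Both clients hold the quadratic term, and client 1 alone holds twice the other term.
2. The next level has objective $\frac12\|y_B\|^2-\langle y_B,B(v)\rangle$, with the clients' roles exchanged. All remaining objectives are public.
3. The next level has objective $\frac12r^2-r\langle y_A,y_B\rangle$. Its response is $\langle A(u),B(v)\rangle$.
4. The $4n$ levels of Lemma D.1 produce a sum $r'$ equal to $\theta^2\langle a,b\rangle$. If $n=0$, take $r'=r$.
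5. One level has objective $\frac12z_0^2-z_0\cos(2\pi r')$.
6. For $t=1,\dots,20n$, a level has objective $\frac12z_t^2-z_t(2z_{t-1}^2-1)$. Each of these doubles the angle. Write $z=z_{20n}$.
7. The top objective is $f_1=\frac12x_1^2-z\,s(x_1)$, with $s$ as in Appendix C.

This uses $24n+5$ levels. Pad to $k$ levels with unused scalars whose objectives are $\frac12x_j^2$.

**Assumption A.** Each lower reduced objective has identity Hessian in its own variable. The responses in items 1–4 have weight at most $2^{-9n}$, and at most $7n$ of them are nonconstant. All other responses are constants in $[-1,1]$.

By (5) and $7n4^{-n}\le2$, Lemma D.2 applies. Apart from the term $\frac12x_1^2$, every objective has bounded derivatives of orders one to three on $\Omega$. The chain rule now gives Assumption A with an absolute constant $\kappa_0$. The initial gap is $z^2/2\le1$.

**Reduction.** At the response,
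$$z=\cos\Big(\frac{2\pi\langle a,b\rangle}{P^2\bar d^2}\Big).$$
We have $F'(x_1)=x_1-z$ for $|x_1|\le2$, and $|F'|\ge1$ elsewhere. Either task in the theorem therefore determines $z$ within $\epsilon$.

The server clips its estimate to $[-1,1]$ and applies the map $t\mapsto2t^2-1$ a total of $\log_2(P\bar d^2)$ times. This map is $4$-Lipschitz on $[-1,1]$. With probability $9/10$, the result $\hat Y\in[-1,1]$ is therefore within $P^2\bar d^4\epsilon\le1/8$ of
$$Y=\cos(2\pi\langle a,b\rangle/P).$$
Orthogonality of characters gives $\mathbb E\cos(4\pi\langle a,b\rangle/P)\ge0$, so $\mathbb EY^2\ge1/2$. Hence
$$\mathbb E[\hat YY]\ge\tfrac12-\tfrac18-\tfrac2{10}>\tfrac18.$$

Fix the protocol's randomness so that this inequality still holds. A protocol with $\mathcal B$ bits partitions the inputs into at most $2^{\mathcal B}$ rectangles, and $\hat Y$ is constant on each.

The $P^N\times P^N$ matrix with entries $\exp(2\pi\mathrm i\langle a,b\rangle/P)$ has operator norm $P^{N/2}$. Each rectangle thus contributes at most $P^{-N/2}$ to the expectation. It follows that
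$$\mathcal B\ge\tfrac N2\log_2P-3\ge\tfrac N8\log_2P\ge c\,2^{k/24}\,d\log(1/\epsilon).\qquad∎$$

### D.3 Proof of Corollary 3.5

Counting perfect matchings in $3$-regular bipartite graphs is #P-hard (Dagum and Luby, 1992). Take such a graph with $n$ edges and $V=2n/3$ vertices. Assign the pairs $u_e$ and $v_e$ to the two ends of edge $e$. If $a,b,c$ are the three pairs at vertex $l$, put
$$T_l=a^1b^0c^0+a^0b^1c^0+a^0b^0c^1.$$
Then $\operatorname{val}(\prod_lT_l)$ counts the $0/1$ edge labelings with exactly one $1$ at each vertex. These are the perfect matchings.

Let $r_0=2^{-11n}$ be a constant. For $l=1,\dots,V$, add a level with objective $\frac12r_l^2-r_lr_{l-1}T_l$. Its response is $r_0T_1\cdots T_l$, which is multilinear and has weight at most $r_03^V\le2^{-9n}$.

Apply Lemma D.1 to $r_V$, and finish with
$$f_1=\tfrac12x_1^2-(u_1^0+u_1^1)\,s(x_1).$$
Assumption A follows from (5) and Lemma D.2 as before.

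Now $-F'(0)$ is $2^{-11n}$ times the number of perfect matchings. Since $k=V+4n+1$, accuracy $2^{-3k}$ determines this number exactly. ∎
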